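# How Wide Must a Network Be for Reweighting to Have No Effect?

Claude

*Autonomous unpublished manuscript*

## Abstract

On a fixed training set, reweighting algorithms and empirical risk minimization (ERM) are known to produce networks whose predictions differ by $O(m^{-1/4})$ as the width $m$ tends to infinity. This does not say how wide is wide enough for $n$ samples. We determine the joint dependence on $n$ and $m$ for smooth networks of any fixed depth, incoherent inputs and arbitrary bounded labels. From width $n^{1+\gamma}$ on, for any $\gamma>0$, the gap is at most $n^{3/2+o(1)}/m$ at every test point and at most $n^{1+o(1)}/m$ in test $L^2$ norm. Both rates are attained. The upper bounds cover importance weighting, schedules of bounded variation, and Group DRO with step size of order $1/n$ times the learning rate. For Group DRO, convergence of the weights is proved rather than assumed.

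## 1 Introduction

A standard way to protect a minority group is to give its samples more weight, either once and for all or in response to the current losses. In overparameterized networks the benefit tends to disappear as training continues (Byrd & Lipton, 2019; Sagawa et al., 2020a).

Anonymous (Theorem 6) explained this for wide networks under the squared loss: if the weights converge to positive limits, the trained network is within $O(m^{-1/4})$ of the ERM network at every test point. The same statement is Theorem 4 of Zhai et al. (2023). Both papers note that the exponent can be brought arbitrarily close to $-1/2$. The training set is fixed while $m\to\infty$, and the constants and the required width depend on it in an unspecified way. The theorem therefore does not tell us whether a network of width $n^{1.1}$, or even $n^{10}$, ignores its sample weights.

We answer this question for incoherent inputs, such as $n\le\mathrm{poly}(d)$ random points on the sphere in $\mathbb R^d$. Up to factors $n^{o(1)}$, our results are as follows.

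- **Pointwise gap.** At any fixed depth, the gap at every test point is at most $n^{3/2}/m$ (Theorem 4).
- **Test risk.** The gap in test $L^2$ norm is at most $n/m$ (Theorem 5). For groups of fixed probability, reweighting thus cannot improve the worst-group risk once the width is slightly more than linear in $n$.
- **Feedback.** These bounds hold for Group DRO, whose weights depend on the network being trained, with no hypothesis on where the weights go (Theorem 3).
- **Tightness.** One two-group example attains both rates (Theorem 6). Between widths $n$ and $n^{3/2}$, the pointwise conclusion of the earlier theorem can fail while its conclusion about worst-group risk still holds.

The price is a smoother activation and a condition on the inputs. Without these we recover the earlier theorem with rate $1/m$ (Proposition 2).

### 1.1 Related work

**Reweighting and implicit bias.** For linear models, the equivalence with ERM follows because all updates lie in the span of the inputs (Gunasekar et al., 2018; Zhai et al., 2023). Our Lemma 1 is a perturbed form of that argument. Sagawa et al. (2020b), Lai & Muthukumar (2024) and Zhao & Thrampoulidis (2026) study group or class weights in linear and unconstrained-feature models. Our example follows the signal-plus-noise design of the first. The effect it exhibits comes from the non-commutation of gradient steps on different data, studied for example by Sweeney (2026).

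**Finite width.** Linearization of wide networks goes back to Jacot et al. (2018) and Lee et al. (2019); see Plenk et al. (2026) for recent time-uniform bounds. On fixed data, corrections of order $1/m$ are known (Dyer & Gur-Ari, 2020; Huang & Yau, 2020). For growing $n$, Huang & Yau prove that ERM fits the data at width about $n^3$. Nguyen (2021) needs about $n^2$ for one hidden layer and $n^3$ for deep networks under LeCun-type initialization. Linear or smaller widths suffice for specially scaled initializations (Nguyen, 2021; Bombari et al., 2022). These works do not compare weightings, and we know of no published sharp bound on that comparison in terms of $n$ and $m$. The expressions of Appendix A.4 are adapted from Huang & Yau (2020) and from tensor programs (Yang, 2020).

## 2 Preliminaries

The training set is $(x_i,y_i)_{i\le n}$ with $x_i\in\mathbb R^d$ and $\|x_i\|\le1$. The data domain is divided into $K$ groups with conditional distributions $P_k$. The worst-group risk is $\mathcal R_{\max}(f)=\max_k\mathbb E_{P_k}\frac12(f(x)-y)^2$.

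### 2.1 Reweighting algorithms

At step $t$, a reweighting algorithm chooses a probability vector $q^{(t)}$ from the data and the training residuals seen so far. It then takes a gradient step with learning rate $\eta$ on $\frac12\sum_iq_i^{(t)}(f(x_i)-y_i)^2$. ERM uses $q_i^{(t)}=1/n$.

We call the weights *prescribed* if they do not depend on the run. They may depend on inputs, labels and groups. Examples are importance weighting and weights computed from an independently initialized network (Liu et al., 2021).

*Group DRO* (Sagawa et al., 2020a) gives weight $g_k^{(t)}/n_k$ to each of the $n_k$ samples of group $k$. Here $g_k^{(0)}=1/K$ and $g_k^{(t+1)}\propto g_k^{(t)}\exp(\nu\hat{\mathcal R}_k(f^{(t)}))$, where $\hat{\mathcal R}_k$ is the mean training loss of the group.

### 2.2 Wide fully-connected networks

The network has $L\ge1$ hidden layers of width $m$:
$$h^1=W^0x+\beta b^0,\qquad h^{l+1}=\frac{W^l\sigma(h^l)}{\sqrt m}+\beta b^l,\qquad f=h^{L+1}\in\mathbb R .$$
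Initially $W^L=0$ and all other entries are independent standard Gaussians. All layers are trained. This is the model of Anonymous with the first-layer factor $d^{-1/2}$ absorbed into $x$, so unit inputs here have norm $\sqrt d$ in their scaling. From now on $W^l,b^l$ denote the initial values.

Write the hidden parameters as $\omega+\sqrt m\,\psi$, where $\omega$ is their initial value, and set
$$\varphi(x;\psi)=\big(\sigma(h^L)/\sqrt m,\ \beta\big)\in\mathbb R^{m+1},\qquad \Theta(x,x')=\mathbb E\langle\varphi(x;0),\varphi(x';0)\rangle .$$
This is the expected tangent kernel at initialization. We always assume $0<\eta\le1/\max_i\Theta(x_i,x_i)$. The object of study is
$$\Delta(x)=\lim_{t\to\infty}f^{(t)}(x)-\lim_{t\to\infty}f^{(t)}_{\rm ERM}(x),$$
where the two runs share their initialization.

## 3 The gap between reweighting and ERM

Proofs not given in this section are in Appendix A.

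### 3.1 The network as a disturbed kernel model

It will be useful to append test points $x_{n+1},\dots,x_N$ with label and weight zero, where $n\le N\le2n$. Let $X$ and $Y$ collect all $N$ inputs and labels. Let $\Theta$ also denote their kernel matrix, assumed invertible, and let $Q_t=\operatorname{diag}(q^{(t)})$. Define
$$\varepsilon=\sqrt{N/m},\qquad \Phi(\psi)=\varphi(X;\psi)\Theta^{-1/2},\qquad \hat I=\Phi(0)^\top\Phi(0),$$
$$A_t=\eta\Theta^{1/2}Q_t\Theta^{1/2},\qquad u_t=\frac{\Theta^{-1/2}(f^{(t)}(X)-Y)}{\sqrt N},\qquad z_t=A_tu_t .$$
Then $\mathbb E\hat I=I$, and $0\preceq A_t\preceq I$ because $\operatorname{tr}A_t\le1$. Let $\sqrt N a_t$ be the displacement of the output layer, so that $f^{(t)}(x)=\beta b^L+\sqrt N\langle a_t,\varphi(x;\psi_t)\rangle$. Gradient descent becomes
$$a_{t+1}=a_t-\Phi(\psi_t)z_t,\qquad \xi_t:=\psi_{t+1}-\psi_t=-\varepsilon^2\,\nabla_\psi\langle a_t,\Phi(\psi)z_t\rangle\big|_{\psi=\psi_t}.\tag{1}$$
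Since $u_t=u_0+\Phi(\psi_t)^\top a_t$, we obtain the exact identity
$$u_{t+1}=u_t-z_t+e_t,\tag{2}$$
where
$$e_t=(I-\hat I)z_t+\varrho_t,\qquad \varrho_t=\big(\hat I-\Phi(\psi_{t+1})^\top\Phi(\psi_t)\big)z_t+\big(\Phi(\psi_{t+1})-\Phi(\psi_t)\big)^\top a_t.\tag{3}$$
With $e=0$, (2) is reweighted kernel regression. The term $\varrho_t$ records the motion of the features, and it is the only route by which the weights affect the limit. Put $\alpha_t=-\sum_{s<t}z_s$.

**Lemma 1.** *Suppose $\|\hat I-I\|\le1/2$. Consider two runs, each with $\sum_t\|z_t\|<\infty$, $\sum_t\|\varrho_t\|\le E$ and $\liminf_t\min_{i\le n}q_i^{(t)}>0$. Both fit the training set in the limit, and the differences of their limits satisfy $\|\delta\alpha\|\le4E$ and $\|\delta u\|\le8E$.*

*Proof.* Since $z_t\to0$, the training residuals tend to zero. Let $\mathcal V$ be the span of the first $n$ columns of $\Theta^{1/2}$. Then $\delta\alpha\in\mathcal V$ and $\delta u\perp\mathcal V$. Summing (2) gives
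$$\delta u=\hat I\,\delta\alpha+\delta\textstyle\sum_t\varrho_t.\tag{4}$$
Pairing with $\delta\alpha$ gives $\frac12\|\delta\alpha\|^2\le2E\|\delta\alpha\|$, and (4) then bounds $\delta u$. ∎

For fixed data, little more is needed.

**Proposition 2.** *Let $\sigma$ be Lipschitz and differentiable. Fix a training set whose infinite-width kernel matrix is positive definite, and fix $\eta$, $t_0$ and $q_*,\delta>0$. There is a constant $C$ such that, for large $m$, with probability at least $1-\delta$, every run with $q_i^{(t)}\ge q_*$ for all $i$ and $t\ge t_0$ satisfies $\sup_{\|x\|\le1}|\Delta(x)|\le C/m$.*

The proof uses a worst-case Lipschitz constant of $\Phi$, which can be as large as $\sqrt n$. Avoiding this loss is the main difficulty when $n$ grows.

### 3.2 Growing training sets

Fix $\gamma\in(0,1/4]$, as small as desired.

**Assumption 1.** $\beta>0$, and $\sigma$ is smooth and not a polynomial, with bounded derivatives of every order $k\ge1$.

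**Assumption 2.** $\|x_i\|=1$, $|y_i|\le1$, $|\langle x_i,x_j\rangle|\le n^{-\gamma}$ for $i\ne j$, and $n^{1+\gamma}\le m\le n^{1/\gamma}$.

Assumption 1 allows tanh, softplus and GELU. The lower bound on $m$ is nearly the weakest compatible with the earlier theorem. That theorem needs linearly independent initial gradients, and hence $m+1\ge n$.

In place of convergence of the weights, we ask that the algorithm respond moderately to disturbances in the kernel model. Take $N=n$, run (2) with $z_t=A_tu_t$ and an arbitrary sequence $e$, and let the algorithm choose its weights from the resulting residuals. This defines $z_t(e)$. Write $\|e\|_1=\sum_t\|e_t\|$.

**Definition.** The algorithm has *gain at most* $\Lambda\ge1$ if the following hold whenever $|b^L|\le\sqrt n$.

1. For each real $e$ with $\|e\|_1<1/\Lambda$, the weights stay bounded away from zero.
2. Each $z_t(e)$ extends holomorphically to the complex ball $\|e\|_1<1/\Lambda$. For every finite set $S$ of times,
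$$\sum_t\ \sup\big\{\|z_t(e)\|:\ \|e\|_1<1/\Lambda,\ \operatorname{supp}e\subseteq S\big\}\le(1+|S|)\Lambda .$$

**Assumption 3.** The gain is at most $(\log n)^{1/\gamma}$.

This condition concerns a deterministic recursion, and it can be checked directly.

**Theorem 3.** *Under Assumptions 1 and 2, for large $n$:*

*(a) Prescribed weights with $q_*=\inf_{i,t}q_i^{(t)}>0$ have gain at most $C(1+V)\log(n/q_*)$, where*
$$V=\sum_t\min\Big\{1,\ \max_i\big|\log\big(q_i^{(t+1)}/q_i^{(t)}\big)\big|\Big\}.$$

*(b) Group DRO with $K\le1/\gamma$ groups of arbitrary sizes and $0\le\nu\le\eta/(\gamma n)$ has gain at most $C\log n$. Its weights converge to positive limits for every real $e$ in the corresponding ball.*

Part (a) covers ERM and importance weighting at any level of imbalance. In part (b), the loss summed over time can be of order $n/\eta$. Thus $\nu\asymp\eta/n$ is the scale at which the group weights move by constant factors.

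Write $Z=O_*(s)$ if, for all $\delta,D>0$, we have $\Pr(|Z|>n^\delta s)\le n^{-D}$ once $n\ge n_0(\delta,D,\gamma,L,\sigma,\beta)$. An event holds *with overwhelming probability* if it fails with probability at most $n^{-D}$ in the same sense.

**Theorem 4 (Main theorem).** *Under Assumptions 1–3, with overwhelming probability both the reweighted run and the ERM run converge to interpolators. For every fixed $x$ with $\|x\|\le1$,*
$$\Delta(x)=O_*\big(n^{3/2}/m\big).$$
*If $d\le m$, the same bound holds for $\sup_{\|x\|\le1}|\Delta(x)|$. For Group DRO as in Theorem 3(b), with overwhelming probability the weights of the actual run converge to positive limits.*

The idea is that the derivatives of $\Phi$ are large only in special directions, such as those concentrated on a few neurons, and training does not find them. We expand the trajectory in powers of $\varepsilon$. Each term is a tree of random tensors contracted over sample indices. If the tensors were independent, every tree would have size $n^{o(1)}$. Accounting for a correlation between two of them gains a factor $1/m$ and closes at most one cycle, which costs a factor $N$. So the bound survives whenever $m\ge N$.

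### 3.3 Worst-group test risk

At a typical test point the gap is smaller by a factor $\sqrt n$.

**Theorem 5.** *Let Assumption 1 hold and let $n^{1+\gamma}\le m\le n^{1/\gamma}$. Draw the samples independently from a distribution $P$, which may depend on $n$, with $\|x\|=1$ and $|y|\le1$. Suppose that independent inputs satisfy $\Pr(|\langle x,x'\rangle|>n^{-\gamma})\le\exp(-n^\gamma)$, and that Assumption 3 holds whenever Assumption 2 does. Then*
$$\|\Delta\|_{L^2(P)}=O_*(n/m).$$
*If every group has probability at least $p_{\min}$, the limiting networks satisfy*
$$\sqrt{\mathcal R_{\max}(f)}-\sqrt{\mathcal R_{\max}(f_{\rm ERM})}=O_*\Big(\frac{n}{m\sqrt{p_{\min}}}\Big).$$

The condition on $P$ holds, for small $\gamma$, when $x$ is uniform on the sphere and $d\ge n^c$. The bounded labels and the groups are arbitrary.

## 4 Can the rates be improved?

Let $4\mid n$ and $r=\sqrt{2/n}$. Take orthonormal vectors $o_1,o_2$ and $\lceil\exp n\rceil$ further vectors completing an orthonormal family. Draw a group $k\in\{1,2\}$, a label $y=\pm1$ and one of the further vectors $\zeta$, uniformly and independently. Set
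$$x=r\,y\,o_k+\sqrt{1-r^2}\,\zeta .$$
Give each sample of group 1 the static weight $2/(3n)$ and each sample of group 2 the static weight $4/(3n)$, renormalized if the groups differ in size.

Call a sample *balanced* if each pair $(k,y)$ occurs $n/4$ times and the vectors $\zeta$ are distinct. This event has probability of order $n^{-3/2}$, so Theorem 5 remains valid conditionally on it.

**Theorem 6.** *Let $L=1$, let Assumption 1 hold, and suppose $\mathbb E\sigma'(Z)\ne0$ for $Z\sim\mathcal N(0,1)$. For every sufficiently small fixed $\beta>0$ there is $c>0$ with the following property. On a balanced sample, for $n^{1+\gamma}\le m\le n^{1/\gamma}$, with overwhelming probability*
$$|\Delta(o_1)|\ge c\,n^{3/2}/m\qquad\text{and}\qquad\|\Delta\|_{L^2(P)}\ge c\,n/m .$$

At width $m=n^{5/4}$, for instance, the two networks have asymptotically equal worst-group risks, yet their predictions at $o_1$ differ by at least $cn^{1/4}$.

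## 5 Conclusion

For incoherent inputs, the effect of reweighting on the trained network is governed by $n/m$ in test risk and by $n^{3/2}/m$ pointwise. Our results concern full-batch training with the squared loss. They do not cover Group DRO with $\nu\gg\eta/n$, or rules that are not smooth in the residuals, such as CVaR. Tightness is proved for one hidden layer. The regime $m\asymp n$, where Theorem 6 suggests an effect of constant order on the test risk, is not treated here.

## References

Anonymous. Understanding overfitting in reweighting algorithms for worst-group performance. Conference submission.

S. Bombari, M. H. Amani, M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. NeurIPS, 2022.

J. Byrd, Z. Lipton. What is the effect of importance weighting in deep learning? ICML, 2019.

E. Dyer, G. Gur-Ari. Asymptotics of wide networks from Feynman diagrams. ICLR, 2020.

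S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Characterizing implicit bias in terms of optimization geometry. ICML, 2018.

J. Huang, H.-T. Yau. Dynamics of deep neural networks and neural tangent hierarchy. ICML, 2020.

A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.

K.-W. Lai, V. Muthukumar. Sharp analysis of out-of-distribution error for "importance-weighted" estimators in the overparameterized regime. arXiv:2405.06546, 2024.

J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS, 2019.

E. Z. Liu et al. Just train twice: Improving group robustness without training group information. ICML, 2021.

Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. ICML, 2021.

Q. Nguyen, M. Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. NeurIPS, 2020.

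A. Pazy. *Semigroups of Linear Operators and Applications to Partial Differential Equations.* Springer, 1983.

J. Plenk et al. The neural tangent kernel for classification. arXiv:2605.17606, 2026.

R. Price. A useful theorem for nonlinear devices having Gaussian inputs. IRE Trans. Inform. Theory, 1958.

S. Sagawa, P. W. Koh, T. Hashimoto, P. Liang. Distributionally robust neural networks for group shifts. ICLR, 2020a.

S. Sagawa, A. Raghunathan, P. W. Koh, P. Liang. An investigation of why overparameterization exacerbates spurious correlations. ICML, 2020b.

J. Sweeney. The geometry of sequential learning: Lie-bracket prediction of transfer order. arXiv:2606.24993, 2026.

J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

G. Yang. Tensor programs III: Neural matrix laws. arXiv:2009.10685, 2020.

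R. Zhai, C. Dan, Z. Kolter, P. Ravikumar. Understanding why generalized reweighting does not improve over ERM. ICLR, 2023.

Y. Zhao, C. Thrampoulidis. Why loss re-weighting works if you stop early: Training dynamics of unconstrained features. arXiv:2601.12011, 2026.

## A Proofs

**Notation.** The norm of a multilinear map is its supremum over unit vectors, and $\mathbf 1_i$ is the $i$th basis vector. We write $Z\prec s$ if $\|Z\|_{L^p}\le C_{p,\delta}\,n^\delta s$ for all $p<\infty$, all $\delta>0$ and large $n$. This implies $Z=O_*(s)$. The relation is preserved by bounded products, by maxima over polynomially many terms, and by deterministic absolutely convergent linear combinations. From A.2 on, Assumption 1 holds and Assumption 2 holds for all $N$ points.

### A.1 Proof of Proposition 2

Outside an event of probability $Ce^{-cm}$, we have $\|W^l\|\le3\sqrt m$ for $1\le l<L$ and $\|b^l\|\le2\sqrt m$ for $l<L$. The bound also holds for $W^0$ if $d\le m$ (Vershynin, 2010, Corollary 5.35). Put $M_x=1+\|W^0x\|/\sqrt m$. Induction over layers gives, for $\|x\|,\|\psi\|,\|\psi'\|\le1$,
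$$\|\varphi(x;\psi)\|\le CM_x,\qquad\|\varphi(x;\psi)-\varphi(x;\psi')\|\le CM_x\|\psi-\psi'\|.\tag{5}$$
Hence two convergent runs with $\|\psi_\infty\|\le1$ satisfy
$$|\Delta(x)|\le C\sqrt N M_x\big(\|\delta a\|+\|a_\infty\|\,\|\delta\psi\|\big).\tag{6}$$

Let $U_{t,s}=(I-A_{t-1})\cdots(I-A_s)$. By (2),
$$z_t=A_tU_{t,0}u_0+\sum_{s<t}A_tU_{t,s+1}e_s.\tag{7}$$

Take $N=n$ fixed. By the law of large numbers, applied layer by layer, the empirical kernel converges in probability to the infinite-width kernel. Its moments are bounded, so $\Theta$ has the same limit and $\hat I\to I$. For $t\ge t_0$ we have $A_t\succeq\eta q_*\lambda_{\min}(\Theta)I$. Therefore $\sup_s\sum_{t\ge s}\|A_tU_{t,s}\|\le\Lambda_0$ for a constant $\Lambda_0\ge1$. With probability at least $1-\delta$, we have (5), $M_x\le4$, $\|u_0\|\le C$ and $\|\hat I-I\|\le1/(4\Lambda_0)$.

We show by induction that $Z_t=\sum_{s\le t}\|z_s\|\le2\Lambda_0\|u_0\|$. Given this at time $t$, equations (1), (3) and (5) yield $\|a_s\|\le CZ_t$ for $s\le t$, then $\sum_{s\le t}\|\xi_s\|\le C/m$, and then $\sum_{s\le t}\|\varrho_s\|\le CZ_t/m$. By (7),
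$$Z_{t+1}\le\Lambda_0\|u_0\|+Z_t/4+CZ_t/m,$$
which closes the induction for large $m$. Lemma 1 gives $\|\delta\alpha\|\le C/m$. Since $\|a_\infty-\Phi(0)\alpha_\infty\|\le C/m$, (6) finishes the proof. ∎

### A.2 The kernel matrix

The eigenvalue bound below is the usual Hermite and Gershgorin argument (see Nguyen & Mondelli, 2020).

**Lemma 7.** *For large $n$, $\Theta_{ii}\le C$ and $\Theta\succeq cI$. For each fixed $k\ge0$,*
$$\Big\|\sum_iw_ix_i^{\otimes k}\Big\|_F^2\le C_k\,w^\top\Theta w\qquad(w\in\mathbb R^N).$$
*If $|b^L|\le\sqrt n$, then $\|u_0\|\le C$.*

*Proof.* Expanding $\varphi(x;0)$ in Hermite polynomials of $W^0x$ gives $\Theta(x,x')=\sum_kc_{m,k}\langle x,x'\rangle^k$ for unit vectors, with $c_{m,k}\ge0$. As $m\to\infty$ this converges pointwise to $\kappa_{L+1}(\langle x,x'\rangle)$, where
$$\kappa_1(t)=\beta^2+t,\qquad\kappa_{l+1}(t)=\beta^2+\sum_j\hat\sigma_{l,j}^2\big(\kappa_l(t)/\kappa_l(1)\big)^j .$$
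Here $\hat\sigma_{l,j}$ are the Hermite coefficients of $\sigma(\sqrt{\kappa_l(1)}\,\cdot)$, and infinitely many of them are nonzero. Inductively, $\kappa_l$ has positive constant and linear coefficients, so all coefficients of $\kappa_{l+1}$ are positive. The power series are uniformly bounded on the unit disc, so their coefficients converge by Vitali's theorem.

Thus $(\langle x_i,x_j\rangle^k)_{ij}\preceq C_k\Theta$, which is the displayed claim. For $k\ge2/\gamma$ the matrix on the left is at least $I/2$, by Gershgorin's theorem. Finally, $\Theta\succeq\beta^2\mathbf 1\mathbf 1^\top$ gives $\beta\|\Theta^{-1/2}\mathbf 1\|\le1$, so $\|u_0\|\le C+|b^L|/\sqrt N$. ∎

### A.3 Proof of Theorem 3

Both parts adapt classical smoothing arguments for parabolic equations: freezing coefficients (Pazy, 1983, Chapter 5) and time-weighted energy estimates.

**Prescribed weights.** By (7) and Lemma 7, it suffices to bound $\sum_{t\ge s}\|A_tU_{t,s}\|$ uniformly in $s$. Let $v_t=\max_i|\log(q_i^{(t+1)}/q_i^{(t)})|$. Split time greedily into at most $1+V$ intervals, inside each of which the $v_t$ sum to at most 1. Since $\|U_{t,s}\|\le1$, it suffices to treat one interval, which we take to start at $s=0$.

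Let $\|u_0\|=1$, $u_t=U_{t,0}u_0$ and $E_t=u_t^\top A_tu_t$. We have $\sum_tE_t\le1$ and $E_{t+1}\le\exp(v_t)E_t$, so $E_t\le3/(t+1)$. Freezing the coefficient at time $t$ gives
$$A_tu_t=A_t(I-A_t)^tu_0+\sum_{s<t}A_t(I-A_t)^{t-s-1}(A_t-A_s)u_s.$$
Now $\|A_t^{3/2}(I-A_t)^{k-1}\|\le Ck^{-3/2}$ and $\|A_t^{-1/2}(A_t-A_s)A_s^{-1/2}\|\le C\sum_{s\le j<t}v_j$. These bounds do not depend on $u_0$. The second term therefore contributes at most
$$C\sum_jv_j\sum_{s\le j<t}(t-s)^{-3/2}(s+1)^{-1/2}\le C\sum_jv_j\sum_{s\le j}(j+1-s)^{-1/2}(s+1)^{-1/2}\le C.$$
All spectra lie in an interval $[a_-,a_+]\subset(0,1]$ with $a_+/a_-\le Cn/q_*$. So the first term contributes at most $\sum_t\sup_{a\in[a_-,a_+]}a(1-a)^t\le C+\log(a_+/a_-)$. This proves (a).

**Group DRO.** Let $\Pi_k$ be the coordinate projection on group $k$, and let $A^k=\eta\Theta^{1/2}\Pi_k\Theta^{1/2}/n_k\preceq I$. Then $A_t=A(\ell_t)$, where
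$$A(\ell)=\frac{\sum_k\exp(\ell_k)A^k}{\sum_k\exp(\ell_k)},\qquad\ell_{t+1,k}=\ell_{t,k}+\frac{\nu n}{2\eta}\,u_t^\top A^ku_t,\qquad\ell_0=0 .$$
These formulas are holomorphic as long as the denominator is nonzero. For complex $v$, put $|v|^2=\sum_kv^*A^kv\le K\|v\|^2$.

*Step 1: the undisturbed run $(\bar u,\bar\ell)$.* The norm $\|\bar u_t\|$ is nonincreasing, and $\sum_t\bar u_t^\top A(\bar\ell_t)\bar u_t\le\|u_0\|^2\le C$. The increments of $\bar\ell$ lie in $[0,C]$. So each step increases $\log\sum_k\exp\bar\ell_{t,k}$ by at most $C\bar u_t^\top A(\bar\ell_t)\bar u_t$. Hence $0\le\bar\ell_{t,k}\le C$, the group weights are bounded below, and $\sum_t|\bar u_t|^2\le C$.

*Step 2: an energy inequality.* If a complex $\ell$ is within a small constant $c_0$ of $\bar\ell_t$, the coefficients of $A=A(\ell)$ are within relative error $1/10$ of those of $\bar A=A(\bar\ell_t)$. Hence
$$\operatorname{Re}v^*Av\ge0.9\,v^*\bar Av\ge c|v|^2,\qquad\|Av\|^2\le1.21\,v^*\bar Av,\qquad|w^*Av|\le C|w||v|.$$
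For any two such points, $|w^*(A(\ell)-A(\ell'))v|\le C\|\ell-\ell'\|\,|w||v|$.

Suppose $|w^*p|\le b|w|$ for all $w$. Then $\|p\|\le Cb$. Also $|(I-A)v|\le C|v|$. Expanding the square and applying Young's inequality gives
$$\|(I-A)v+p\|^2\le\|v\|^2-c|v|^2+Cb^2.\tag{8}$$

*Step 3: small disturbances keep the run close.* Let $\|e\|_1\le r_0$, $d_t=u_t-\bar u_t$ and $D_t=\|d_t\|^2+c\sum_{s<t}|d_s|^2$, with $c$ from (8). While $D_t$ is below a small constant, Cauchy–Schwarz and Step 1 give $\|\ell_t-\bar\ell_t\|\le C\sqrt{D_t}\le c_0$. Apply (8) to
$$d_{t+1}-e_t=(I-A_t)d_t-(A_t-A(\bar\ell_t))\bar u_t .$$
Since $\|v+e_t\|^2\le(1+\|e_t\|/r_0)\|v\|^2+2r_0\|e_t\|$, we get
$$D_{t+1}\le(1+\|e_t\|/r_0)(1+C|\bar u_t|^2)D_t+2r_0\|e_t\|.$$
For a small constant $r_0$, induction gives $D_t\le Cr_0^2$ for all $t$. This proves holomorphy, $\|u_t\|\le C$ and $\sum_t|u_t|^2\le C$. In particular, for real $e$ the weights converge to positive limits.

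*Step 4: decay between disturbances.* If $e_t=0$, then $z_{t+1}=(I-A_t)z_t+(A_{t+1}-A_t)u_{t+1}$. Step 2 gives
$$\|\ell_{t+1}-\ell_t\|\le C|u_t|^2\le C\|z_t\|,\qquad|u_{t+1}|\le C|u_t|,\qquad\|z_t\|^2\le C|z_t||u_t|.$$
By (8), $\|z_{t+1}\|^2\le(1+C|u_t|^2)\|z_t\|^2-c|z_t|^2$.

Let $j$ count the steps since the start or since the last disturbance took effect, and put $J_t=j^2\|z_t\|^2$. Then
$$J_{t+1}\le(1+C|u_t|^2)J_t+C(j+1)|z_t||u_t|-c(j+1)^2|z_t|^2\le(1+C|u_t|^2)J_t+C|u_t|^2,$$
so $J_t\le C$. Moreover $|v|^2\ge c\eta\|v\|^2/n$ and $\|A_t\|\le C\eta$. Together with (8), these give
$$\|z_t\|\le C\min\{1/(j+1),\ \eta\exp(-c\eta j/n)\}.$$
This envelope depends on $e$ only through its support. It sums to at most $C\log n$ on each of the $1+|S|$ stretches, which proves (b). ∎

### A.4 Expressions

Take a finite family of independent standard Gaussian arrays of three kinds: $V\in\mathbb R^{m\times d}$, $W\in\mathbb R^{m\times m}$ and $b\in\mathbb R^m$. Let $p_1,\dots,p_r$ be unit vectors, called arguments.

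- *Vector expressions* are generated from $\mathbf 1$, $b$ and $Vp_a$. The allowed operations are linear combinations, entrywise products, entrywise $\sigma^{(k)}$ for $k\ge0$, multiplication by $W/\sqrt m$ or $W^\top/\sqrt m$, and multiplication by a scalar expression.
- *Scalar expressions* are polynomials in the $\langle p_a,p_b\rangle$ and in averages $m^{-1}\sum_jg_j$ of vector expressions $g$.
- *Head expressions* have the form $(g/\sqrt m,s)\in\mathbb R^{m+1}$, with $g$ a vector and $s$ a scalar expression.
- *Direction expressions* lie in the space of arrays. They are sums of terms with a single nonzero block, equal to $gp_a^\top/\sqrt m$, $gg'^\top/m$ or $g/\sqrt m$ according to its kind.

The number of operations and the size of the coefficients are always bounded independently of $n$. Constants depend on these bounds, but not on the arguments or on $d$.

**Lemma 8.** *Vector and scalar expressions satisfy $\|g\|_\infty\prec1$ and $s\prec1$.*

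*Proof.* Let a tilde denote the value after resampling one row or column of one square matrix. We prove by structural induction that also $\|g-\tilde g\|\prec1$ and $s-\tilde s\prec m^{-1/2}$. For the generators, and for every operation except matrix multiplication, all four claims follow from the triangle inequality and the Lipschitz property of $\sigma^{(k)}$.

For the $j$th entry of $Wg/\sqrt m$, resample row $j$ of $W$. Then $W_j\cdot\tilde g/\sqrt m$ is conditionally Gaussian with variance at most $\|\tilde g\|_\infty^2$. Also $|W_j\cdot(g-\tilde g)|/\sqrt m\le\|W_j\|\|g-\tilde g\|/\sqrt m\prec1$. So the entry is $\prec1$.

For an arbitrary resampling, write $Wg-\tilde W\tilde g=\tilde W(g-\tilde g)+(W-\tilde W)g$. The first term has norm $\prec\sqrt m$. If column $j$ of $W$ was resampled, the second has norm $\prec\sqrt m$ because $g_j\prec1$. If row $j$ was resampled, its only nonzero entry is $W_j\cdot g-\tilde W_j\cdot g$. The first summand was just bounded, and the second is conditionally Gaussian. The case of $W^\top$ is symmetric. ∎

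**Lemma 9.** *(i) The inner product of two head expressions, or of two direction expressions, is a scalar expression. (ii) For a direction expression $\xi$, the operator $\sqrt m\,\partial_\xi$ preserves vector and scalar expressions. (iii) For a scalar expression $s$, $\sqrt m\,\nabla s$ is a direction expression. Parts (ii) and (iii) also hold when some subexpressions are held fixed in the differentiation.*

*Proof.* Part (i) is immediate. Part (ii) is the chain rule together with
$$(gp_a^\top)p_b=\langle p_a,p_b\rangle g,\qquad (gg'^\top/m)g''=(g'\cdot g''/m)\,g .$$
For (iii), prove simultaneously that $m^{-1/2}(Dg)^\top g'$ is a direction expression for every vector expression $g'$, by induction on $g$. For $g=Vp_a$ it is $g'p_a^\top/\sqrt m$, and for $g=b$ it is $g'/\sqrt m$. For $g=Wh/\sqrt m$ it is $g'h^\top/m+m^{-1/2}(Dh)^\top(W^\top g'/\sqrt m)$. For $g=sh$ it is $m^{-1/2}(Dh)^\top(sg')+(h\cdot g'/m)\sqrt m\nabla s$. Entrywise operations only modify $g'$, and averages correspond to $g'=\mathbf 1$.

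To hold a subexpression fixed, evaluate it on a second copy of the arrays and identify the copies after differentiating. ∎

### A.5 Sums over the sample

For an expression $E$ of any kind and $v_1,\dots,v_r\in\mathbb R^N$, define
$$E[v_1,\dots,v_r]=\sum_{i_1,\dots,i_r}\ \prod_a(\Theta^{-1/2}v_a)_{i_a}\ E(x_{i_1},\dots,x_{i_r}).$$
For a scalar expression $s$, this is a random tensor $F_s$ on $\mathbb R^N$.

We use Gaussian interpolation (Price, 1958) twice. If $Z_\tau$ is centered Gaussian with covariance $\Sigma_\tau$ affine in $\tau$, and $\Psi$ is smooth with polynomially bounded derivatives, then
$$\frac d{d\tau}\mathbb E\Psi(Z_\tau)=\frac12\sum_{i,j}\dot\Sigma_{ij}\,\mathbb E\,\partial_i\partial_j\Psi(Z_\tau).\tag{9}$$

**Lemma 10.** $\|\mathbb EF_s\|\prec1$.

*Proof.* The mean $\mathbb Es(p_1,\dots,p_r)$ is a function of the Gram matrix $\Gamma$ of the arguments. Apply (9) along a segment of such matrices. The derivative with respect to an off-diagonal entry $\Gamma_{ab}$ is the mean of
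$$\frac{\partial s}{\partial\langle p_a,p_b\rangle}+\sum_V\sum_j\frac{\partial^2s}{\partial(Vp_a)_j\,\partial(Vp_b)_j}.$$
The sum over $j$ is the mean, over a fresh Gaussian vector, of the mixed derivative in which $Vp_a$ and $Vp_b$ both move along that vector. By the chain rule, this derivative is again a scalar expression. Iterating and using Lemma 8, all derivatives of any fixed order are $\prec1$.

Let $w_a=\Theta^{-1/2}v_a$ with $\|v_a\|=1$, so $\|w_a\|\le C$. Group the index tuples by the partition $\pi$ of $\{1,\dots,r\}$ that records which indices coincide. For each $\pi$, Taylor expand $\mathbb Es$ around the Gram matrix that is 1 inside blocks and 0 across blocks. The remainder of order $R$ is $\prec n^{-\gamma R}$. It contributes $\prec n^{-\gamma R}N^{r/2}\prec1$ for large fixed $R$.

What remains is a bounded number of sums of $\prod_aw_{a,i_a}$ times a monomial in the inner products, with coefficients $\prec1$. By Möbius inversion over partitions, we may drop the requirement that different blocks have different indices, at the cost of including coarser partitions. Inner products inside a block equal 1. Each resulting sum is the full contraction, along a multigraph without loops, of the tensors
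$$T_B=\sum_i\Big(\prod_{a\in B}w_{a,i}\Big)x_i^{\otimes\deg B},$$
one for each block $B$. By repeated Cauchy–Schwarz, the contraction is at most $\prod_B\|T_B\|_F$ in absolute value. If $|B|=1$, Lemma 7 gives $\|T_B\|_F\le C$. If $|B|\ge2$, then $\|T_B\|_F\le\sum_i\prod_{a\in B}|w_{a,i}|\le\prod_{a\in B}\|w_a\|\le C$. ∎

Consider a forest of bounded size with a tensor on $\mathbb R^N$ at each vertex, having one slot per incident edge. Each tensor is *deterministic* of norm at most 1, or *plain*, meaning $F_s$, or *centered*, meaning $\varepsilon^{-1}(F_s-\mathbb EF_s)$. All random tensors use the same Gaussian arrays. The *value* of the forest is its full contraction.

**Lemma 11.** *The value of such a forest is $\prec1$.*

*Proof.* Even powers of values are again values, so it suffices to bound the mean. We induct on the number of random vertices.

Evaluate random vertex $a$ at $\sqrt\tau\,\omega+\sqrt{1-\tau}\,\omega_a$, where $\omega$ now denotes all the arrays and the $\omega_a$ are independent copies. At $\tau=0$ the vertices are independent. The mean is then zero if some vertex is centered. Otherwise, removing leaves one at a time bounds it by the product of the norms of the mean tensors, which is $\prec1$ by Lemma 10. This also covers the base case.

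By (9), the derivative in $\tau$ is a sum over pairs $a<b$ of random vertices. In each term, $a$ and $b$ are merged into one plain vertex with expression $\langle\sqrt m\nabla s_a,\sqrt m\nabla s_b\rangle$. By Lemma 9, this is a scalar expression in the enlarged family of arrays, with coefficients bounded uniformly in $\tau$. The prefactor is at most $\varepsilon^{-2}/m=1/N$.

Merging creates at most one cycle, possibly a loop. Cut it by inserting $I=\sum_i\mathbf 1_i\mathbf 1_i^\top$ on one of its edges. This gives at most $N$ forests, each with fewer random vertices. Hence the derivative is $\prec1$ uniformly in $\tau$, and we integrate to $\tau=1$. ∎

### A.6 Derivatives of the features along training directions

Let $T_k(a,v,\xi_1,\dots,\xi_k)=\langle a,D^k\Phi(0)[\xi_1,\dots,\xi_k]v\rangle$ for $k\ge0$. The *basic operations* are:

- a deterministic multilinear map $(\mathbb R^N)^k\to\mathbb R^N$ of norm at most 1, which for $k=0$ is a vector;
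- the map $\varepsilon^{-1}(\hat I-I)$;
- filling all slots of $T_k$ but one, and returning the vector that represents the remaining linear form.

An *atom* is a vector built from boundedly many basic operations. It lies in $\mathbb R^N$, in $\mathbb R^{m+1}$ or in the space of hidden parameters.

**Lemma 12.** *(i) Every atom has norm $\prec1$. (ii) For atoms $\xi_1,\dots,\xi_k$, we have $\|D_\psi^kh^l(x_i;0)[\xi_1,\dots,\xi_k]\|_\infty\prec1$. (iii) Let $M$ be $\varepsilon^{-1}(\hat I-I)$, or the operator obtained from $T_k$ by filling all slots but two with atoms. Then $\|M\|\prec1$.*

*Proof.* Note that $D_\psi=\sqrt mD_\omega$, and that $\varepsilon^{-1}(\hat I-I)$ is a centered tensor. Lemma 9 and induction give two facts. Every atom in $\mathbb R^N$ is a tree as in Lemma 11 with one open slot. Every other atom is $E[v_1,\dots,v_r]$, where $E$ is a head or direction expression and the $v_a$ are atoms in $\mathbb R^N$. Each use of an atom receives its own copy of the tree and its own arguments. Thus the squared norm of an atom is the value of a forest, which gives (i).

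The vector in (ii) is $g[\Theta^{1/2}\mathbf 1_i,v_1,\dots,v_r]$ for a vector expression $g$, and $\|\Theta^{1/2}\mathbf 1_i\|\le C$. The average of the $2j$th powers of its entries is a bounded multiple of a forest value. Its largest entry is therefore $\prec m^{1/(2j)}$ for every $j$, which gives (ii).

For (iii), use $\|M\|^{2j}\le\operatorname{tr}(M^\top M)^j$. We compute the trace from the numbers $\langle\zeta,(M^\top M)^j\zeta\rangle$, choosing $\zeta$ according to the domain of $M$.

- On $\mathbb R^N$, sum over the $N$ basis vectors.
- On $\mathbb R^{m+1}$, add the term $\zeta=(0,1)$ to $m$ times the mean over $\zeta=(b/\sqrt m,0)$, with $b$ a fresh Gaussian vector.
- On the hidden parameters, take $m$ times the mean over $\zeta=\omega'/\sqrt m$, with $\omega'$ an independent copy of $\omega$. Here $\sqrt m\,\partial_\zeta$ preserves expressions, because it replaces one occurrence of an array by its copy. The inner product of $\zeta$ with a direction expression is a scalar expression.

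In each case $\langle\zeta,(M^\top M)^j\zeta\rangle$ is a forest value. So $\|M\|^{2j}\prec m$ for every $j$, which gives (iii). ∎

### A.7 Proof of Theorem 4

Condition on $b^L$ with $|b^L|\le\sqrt n$, which makes $u_0$ deterministic. Training involves $W^0$ only on the span of the $N$ inputs, so in Steps 1–5 we may assume $d\le N$. The appended points change the gain by at most a constant factor. Indeed, $\mathcal V$ is isometric to $\mathbb R^n$, $A_t$ vanishes on $\mathcal V^\perp$, the weights see only the component of $u_t$ in $\mathcal V$, and $N\le2n$.

**Step 1: a fixed-point equation.** Expand the response $\mathcal C(e)=(z_t(e))_t$ in its Taylor series:
$$z_t(e)=\sum_{k\ge0}\ \sum_{s_1,\dots,s_k}C_{t;s_1\dots s_k}[e_{s_1},\dots,e_{s_k}].$$
Cauchy's estimate in $k$ variables, each on a disc of radius $1/(k\Lambda)$, gives
$$\sup_{s_1,\dots,s_k}\sum_t\|C_{t;s_1\dots s_k}\|\le(k+1)\Lambda\frac{(k\Lambda)^k}{k!}\le(k+1)\Lambda(3\Lambda)^k.\tag{10}$$
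Hence $\mathcal C:\ell^1\to\ell^1$ and its first two derivatives are $\prec1$ on the ball $\|e\|_1\le1/(6\Lambda)$.

For a pair of summable sequences $\mathbf x=(z,\xi)$, use the norm $\|\mathbf x\|=\|z\|_1+\varepsilon^{-1}\|\xi\|_1$. Set $\psi_t=\sum_{s<t}\xi_s$ and $a_t=-\sum_{s<t}\Phi(\psi_s)z_s$. Define $e(\mathbf x)$ by (3), and $\xi^+(\mathbf x)$ by the last expression in (1). Put
$$\mathcal T(\mathbf x)=\big(\mathcal C(e(\mathbf x)),\ \xi^+(\mathbf x)\big).$$
For any $\mathbf x$, the vectors $u_0+\Phi(\psi_t)^\top a_t$ satisfy (2). So a fixed point of $\mathcal T$ is the gradient descent trajectory.

**Step 2: an approximate fixed point.** Fix a large integer $R$. Let $e_R$, $\xi_R^+$ and $\mathcal T_R$ be obtained by replacing $\Phi$ and $\mathcal C$ with their Taylor polynomials of degree $R$.

Then $e_R$ and $\xi^+_R$ are finite sums of monomials in $\mathbf x$. The $t$th term of a monomial is a fixed composition of basic operations, applied to entries of $\mathbf x$ and summed over certain time tuples with maximum $t$. There are three kinds of monomial:

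- in $e_R$, one that is linear in $z$, with prefactor $\varepsilon$;
- in $e_R$, those forming $\varrho$, which have one factor $z$ and at least one factor $\xi$;
- in $\xi_R^+$, those with two factors $z$, any number of factors $\xi$, and prefactor $\varepsilon^2$.

Say that a sequence has *mass* at most $s$ if its terms are deterministic linear combinations of atoms of uniformly bounded size, with all coefficients summing in absolute value to at most $s$. By Lemma 12(i), its $\ell^1$ norm is then $\prec s$. Each time tuple belongs to only one $t$, so monomials multiply masses. By (10), the terms of the truncated $\mathcal C$ do so too, up to a factor $\prec1$.

Weight the mass of a pair as in $\|\mathbf x\|$. If $\mathbf x$ has mass $\prec1$, the list above shows that $e_R(\mathbf x)$ has mass $\prec\varepsilon$ and $\xi_R^+(\mathbf x)$ has mass $\prec\varepsilon^2$. Suppose that $\mathbf x'$ also has mass $\prec1$ and that $\mathbf x-\mathbf x'$ has mass at most $s$. Telescoping each monomial shows that $\mathcal T_R(\mathbf x)-\mathcal T_R(\mathbf x')$ has mass $\prec\varepsilon s$. Hence the iterates $\mathbf x^0=0$, $\mathbf x^{k+1}=\mathcal T_R(\mathbf x^k)$ satisfy
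$$\mathbf x^{k+1}-\mathbf x^k\ \text{ has mass }\prec\varepsilon^k\qquad(0\le k\le R).\tag{11}$$
Let $\mathbf x^*=\mathbf x^R$. At $\mathbf x^*$, in the truncated system, the mass of $z$ is $\prec1$, and the masses of $\xi$, $\varrho$ and $a_\infty-\Phi(0)\alpha_\infty$ are $\prec\varepsilon^2$.

**Step 3: the derivative at $\mathbf x^*$.** Differentiating a monomial frees one of its inputs. Once the other inputs are expanded into atoms, the map from the free input to the output is a product of operators covered by Lemma 12(iii). Sum their norms over all values of the other time indices, dropping the order constraints. The result does not depend on the time index of the free input, so it bounds the $\ell^1\to\ell^1$ norm. By the list in Step 2, the derivative of $(e_R,\varepsilon^{-1}\xi_R^+)$ at $\mathbf x^*$ has norm $\prec\varepsilon$.

**Step 4: the truncation error.** Let $\rho=n^{-\gamma/4}$. Every point of the polygon through the $\psi_t^*$ has the form $\sum_sc_s\xi_s^*$ with $|c_s|\le1$. Sum Lemma 12(ii) over time tuples. With overwhelming probability, all points $\psi$ of the polygon then satisfy $\|\psi\|\le\rho$ and
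$$\|D^kh^l(x_i;0)[\psi,\dots,\psi]\|_\infty\le\rho^k\qquad(1\le k\le R,\ l\le L,\ i\le N).\tag{12}$$
We may also assume that all initial entries are at most $n$ in absolute value.

In this step and the next, exponents written $C_0$ may change from line to line but *do not depend on $R$*. Call a smooth function $\chi$ on $[0,1]$ *tame* if $|\chi^{(k)}(0)|\le C_Rn^{C_0}\rho^k$ for $k\le R$, and its degree-$R$ Taylor polynomial approximates $\chi(1)$ within $C_Rn^{C_0}\rho^{R+1}$. A product of two tame functions is tame, and so is a sum of polynomially many. Along $s\mapsto s\psi$, each weight and bias entry is tame.

If an entry $\chi$ of $h^l(x_i;s\psi)$ is tame, then so is $\sigma^{(j)}(\chi)$. To see this, first replace $\chi(1)$ by its Taylor polynomial, using that $\sigma^{(j)}$ is Lipschitz. Then expand $\sigma^{(j)}$ around $\chi(0)$. By (12), this expansion introduces no further power of $n$.

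By induction over layers, all these entries are tame. For $j\le2$, each entry of $D^j\varphi(x_i;s\psi)$ is a sum of polynomially many products of $O(L)$ such factors, so it is tame as well. Since $\|\Theta^{-1/2}\|\le C$, the Taylor polynomial $\Phi_R$ satisfies
$$\|D^j(\Phi-\Phi_R)(\psi)\|\le C_Rn^{C_0}\rho^{R-1}\qquad(j\le2)\tag{13}$$
on the polygon. The same product structure gives $\|D^j\Phi(\psi)\|\le n^{C_0}$ for $j\le3$ and all $\|\psi\|\le1$.

**Step 5: the true trajectory.** In (3), write $\Phi(\psi_{t+1})-\Phi(\psi_t)=\int_0^1D\Phi(\psi_t+s\xi_t)[\xi_t]\,ds$. Every term of $e_t$ and $\xi_t^+$ then contains a summable factor $z_t$ or $\xi_t$, and involves only $\Phi$ and $D\Phi$.

By (13), the maps $(e,\varepsilon^{-1}\xi^+)$ and $(e_R,\varepsilon^{-1}\xi_R^+)$ differ at $\mathbf x^*$ by at most $C_Rn^{C_0}\rho^{R-1}$, and so do their first derivatives. The second derivative of the former is at most $n^{C_0}$ on the unit ball around $\mathbf x^*$. Since $\|e_R(\mathbf x^*)\|_1\prec\varepsilon$, (10) bounds the error from truncating $\mathcal C$ by $\rho^R$.

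Combining these facts with (11) and Step 3, we have with overwhelming probability
$$\|\mathcal T(\mathbf x^*)-\mathbf x^*\|\le C_Rn^{C_0}\rho^{R-1},\qquad\|D\mathcal T(\mathbf x)\|\le\tfrac12\quad\text{for }\|\mathbf x-\mathbf x^*\|\le n^{-C_0}.$$
For large $R$, the contraction principle gives a fixed point within $2C_Rn^{C_0}\rho^{R-1}$ of $\mathbf x^*$. By Step 1, it is the true trajectory. Choose $R$ so large that its $z$, $\xi$, $\varrho$ and $a_\infty$ are within $\varepsilon^4$ of those of the truncated system at $\mathbf x^*$. Then
$$\|z\|_1=O_*(1),\qquad\|\xi\|_1+\|\varrho\|_1+\|a_\infty-\Phi(0)\alpha_\infty\|=O_*(\varepsilon^2).$$

**Step 6: comparison.** Lemma 12 gives $\|\hat I-I\|\prec\varepsilon$, so the true disturbance has norm $O_*(\varepsilon)$. It therefore lies in the ball from the definition of gain. Thus the weights stay bounded away from zero, and for Group DRO they converge by Theorem 3(b).

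Steps 1–5 also apply to ERM, by Theorem 3(a). Lemma 1 shows that both runs converge to interpolators, and that
$$\|\delta\alpha\|+\|\delta u\|+\|\delta a\|+\|\delta\psi\|=O_*(\varepsilon^2).\tag{14}$$
By (6),
$$\sup_{\|x\|\le1}|\Delta(x)|/M_x=O_*(n^{3/2}/m).\tag{15}$$
With overwhelming probability $M_x\le4$ for a fixed $x$, and for all $x$ in the unit ball if $d\le m$. ∎

### A.8 Proof of Theorem 5

Append $n$ independent test inputs from $P$, so that $N=2n$. With overwhelming probability, Assumption 2 holds for all $N$ points. Put $k_i=\Theta^{1/2}\mathbf 1_i$ and $v=\sqrt N\,\delta u$. Then $\Delta(x_i)=\langle k_i,v\rangle$, and this vanishes for $i\le n$.

Let $M=\sum_{i\le N}k_ik_i^\top+(\log n)^2I$ and $Z_i=M^{-1/2}(k_ik_i^\top-k_{n+i}k_{n+i}^\top)M^{-1/2}$. Since $\|k_i\|\le C$, we have $\|\sum_iZ_i^2\|\le C/(\log n)^2$. Given the unordered pairs $\{x_i,x_{n+i}\}$, the $Z_i$ carry independent uniform signs. The matrix Rademacher bound (Tropp, 2012, Theorem 4.1) states that
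$$\Pr\Big(\Big\|\sum_i\pm Z_i\Big\|\ge s\Big)\le2N\exp\Big(-\frac{s^2}{2\|\sum_iZ_i^2\|}\Big).$$
So $\|\sum_iZ_i\|\le1/2$ with overwhelming probability. Evaluating this quadratic form at $M^{1/2}v$ gives $\sum_{i>n}\Delta(x_i)^2\le(\log n)^2\|v\|^2$. By (14),
$$G:=\frac1n\sum_{i>n}\Delta(x_i)^2=O_*(\varepsilon^4).$$

It remains to average over the test inputs. Let $\mathcal E$ be the event that both runs converge and $|\Delta(x)|\le nM_x$ on the unit ball. It does not depend on the test inputs, and it has overwhelming probability by (15). On $\mathcal E$, $\|\Delta\|_{L^2(P)}^2$ is the conditional mean of $G$. Since $\mathbb EM_x^4\le C$, Cauchy–Schwarz gives
$$\mathbb E\big[G;\ \mathcal E,\ G>n^\delta\varepsilon^4\big]\le Cn^2\Pr(\mathcal E,\ G>n^\delta\varepsilon^4)^{1/2},$$
which is smaller than any power of $1/n$. Markov's inequality yields $\|\Delta\|_{L^2(P)}=O_*(\varepsilon^2)$.

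The risk bound follows from the triangle inequality in $L^2(P_k)$ and from $\|\Delta\|_{L^2(P_k)}\le\|\Delta\|_{L^2(P)}/\sqrt{p_{\min}}$. ∎

### A.9 Proof of Theorem 6

Append the point $o_1$ and $n/2$ fresh points of group 1, half with each label. With overwhelming probability all vectors $\zeta$ are distinct and $|b^L|\le\log n$, so A.7 applies. We identify a coefficient vector $w\in\mathbb R^N$ with its whitened form $\Theta^{1/2}w$, and measure it in the norm $(w^\top\Theta w)^{1/2}$.

**Step 1: the leading term.** For a single neuron with Gaussian parameters $(\theta,b)$, let
$$g_w=\sum_iw_i\sigma(\theta\cdot x_i+\beta b),\qquad H(w_1,w_2;w_3,w_4)=\mathbb E\big[g_{w_1}g_{w_3}\langle\nabla g_{w_2},\nabla g_{w_4}\rangle\big],$$
with gradients in $(\theta,b)$. Let $B(w,w')=\nabla_\psi\langle\varphi(X;0)w,\varphi(X;\psi)w'\rangle|_{\psi=0}$. Its block for each neuron is $g_w\nabla g_{w'}/\sqrt m$. Hence $\langle B(w_1,w_2),B(w_3,w_4)\rangle$ has mean $H$. On vectors of bounded norm, $H\prec1$ by Lemma 10, and the deviation from the mean is $\prec\varepsilon$ by Lemma 11.

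Let $\bar\alpha_t$ be the path of the undisturbed kernel model, with increments $d_t=\bar\alpha_{t+1}-\bar\alpha_t$. By (11), $z_t^*=-d_t$ up to mass $\prec\varepsilon$, and $\xi_t^*=\varepsilon^2B(\bar\alpha_t,d_t)$ up to mass $\prec\varepsilon^3$. Summing (3) gives
$$\sum_t\varrho_t=-\sum_s\big(\Phi(\psi_\infty)^\top\Phi(\psi_s)-\hat I\big)z_s .$$
Keep the terms linear in $\xi$. For deterministic $w$ of bounded norm, we obtain $\langle\Theta^{1/2}w,\sum_t\varrho_t\rangle=\varepsilon^2\mathcal I+O_*(\varepsilon^3)$, where
$$\mathcal I=\sum_t\big[H(\bar\alpha_\infty,w;\bar\alpha_t,d_t)+H(w,\bar\alpha_\infty-\bar\alpha_{t+1};\bar\alpha_t,d_t)\big].$$
Suppose that $\Theta w$ vanishes on the training coordinates, so that $\Theta^{1/2}w\perp\mathcal V$. Then $\langle\Theta^{1/2}w,\hat I\delta\alpha\rangle=O_*(\varepsilon^3)$ by (14) and $\|\hat I-I\|\prec\varepsilon$. So (4) gives
$$\sum_iw_i\Delta(x_i)=\sqrt N\,\varepsilon^2\big(\mathcal I-\mathcal I_{\rm ERM}+O_*(\varepsilon)\big).\tag{16}$$

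**Step 2: the path and the test vectors.** For $L=1$, $\Theta(x,x')=\kappa(\langle x,x'\rangle)$ with $\kappa=\kappa_2$. Let $s^k$ equal $ry_i$ on the training samples of group $k$, and zero elsewhere. By balance, $s^k$ is an eigenvector of the training kernel matrix, with eigenvalue
$$\lambda_n=\kappa(1)-\kappa(r^2)+\tfrac n4\big(\kappa(r^2)-\kappa(-r^2)\big)\ \longrightarrow\ \kappa(1)-\kappa(0)+\kappa'(0).$$
The bias $b^L$ changes the increments $d_t$ by $\prec n^{-1/2}$ in $\ell^1$, and hence changes $\mathcal I$ by $o(1)$. Ignoring it, and writing $q_k$ for the weight in group $k$,
$$\bar\alpha_t=a_n\sum_k\big(1-(1-\eta q_k\lambda_n)^t\big)s^k,\qquad a_n=(r\sqrt N\lambda_n)^{-1}\to a>0.$$
The increments are $O(1/n)$. So $\mathcal I$ is a Riemann sum along the curve $a_n(t_1s^1+t_2s^2)$, $0\le t_1\le1$. For ERM, $t_2=t_1$. For the reweighted run, $t_2=1-(1-t_1)^2$.

We use two test vectors. Let $\tau_n=\frac n4(\kappa(r^2)-\kappa(-r^2))/\lambda_n$, and let $\tau$ be its limit.

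- (A) Take $w=s'-\tau_ns^1$, where $s'$ equals $ry_i$ on the fresh points and zero elsewhere.
- (B) Take $w$ to be the basis vector at $o_1$ minus its kernel projection on the training points.

In both cases $w$ has bounded norm and $\Theta w$ vanishes on the training coordinates. In case (B), $\kappa(\langle o_1,x_i\rangle)=\kappa(0)+\kappa'(0)s_i^1+O(1/n)$ for $i\le n$. By Lemma 7, the projection is therefore $n^{-1}\sum_{i\le n}\mathbf 1_i+\tau_ns^1$, up to norm $O(n^{-1/2})$. This error changes $\mathcal I$ by $o(1)$.

**Step 3: the limit of $H$.** Let $Z_k=\theta\cdot o_k$. Let $\mu$, $\lambda$ and $\chi$ denote $\mathbb E\sigma'$, $\operatorname{Var}\sigma$ and $\mathbb E\sigma'^2$ at $Z+\beta b$, conditionally on $b$. Given $(b,Z_1,Z_2)$, the summands of $g_{s^k}$ and its gradient are independent. The central limit theorem and the law of large numbers give the joint limits
$$g_{s^k}\to G_k+\mu Z_k,\qquad\langle\nabla_\theta g_{s^k},\nabla_\theta g_{s^j}\rangle\to(\chi+\mu^2)\delta_{kj},\qquad\langle\nabla_\theta g_w,\nabla_\theta g_{s^j}\rangle\to\Xi\,\delta_{1j},$$
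together with

- (A) $g_w\to G'+\mu Z_1-\tau(G_1+\mu Z_1)$, with $\Xi=\mu^2-\tau(\chi+\mu^2)$;
- (B) $g_w\to\sigma(Z_1+\beta b)-\mathbb E_Z\sigma(Z+\beta b)-\tau(G_1+\mu Z_1)$, with $\Xi=\mu\sigma'(Z_1+\beta b)-\tau(\chi+\mu^2)$.

Given $b$, the variables $G_1,G_2,G'$ are independent $\mathcal N(0,\lambda)$ and independent of $Z_1,Z_2$. Each derivative in $b$ is $\beta$ times a sum of the same form with $\sigma'$ in place of $\sigma$, and converges jointly with the rest.

By balance and Rosenthal's inequality, all these variables have bounded moments of every order. Hence $H$ converges on the span of $s^1,s^2,w$, and $\mathcal I-\mathcal I_{\rm ERM}$ converges to a number $c(\beta)$. The limits are Gaussian integrals that depend continuously on $\beta\ge0$, so it suffices to show that $c(0)\ne0$.

At $\beta=0$ the derivatives in $b$ vanish, and $\tau=\mu^2/(\lambda+\mu^2)$. In both cases the limit of $g_w$ is uncorrelated with the limit of each $g_{s^k}$. So the second term of $\mathcal I$ vanishes. In both cases also $\mathbb E\,\Xi=\mu^2(\lambda-\chi)/(\lambda+\mu^2)$. The variable $G_2+\mu Z_2$ is centered and independent of $(G_1,Z_1)$. The first term of $\mathcal I$ therefore tends to
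$$a^3\int_0^1\big[\mu^2(\lambda-\chi)\,t_2+C't_1\big]\,dt_1,$$
where $C'$ does not depend on the curve. The integral of $t_2$ is $2/3$ for the reweighted run and $1/2$ for ERM. Thus
$$c(0)=\tfrac16a^3\mu^2(\lambda-\chi)<0,$$
because $\mu\ne0$ and the Gaussian Poincaré inequality $\lambda\le\chi$ is strict for non-affine $\sigma$.

**Step 4: conclusion.** Fix $\beta>0$ so small that $c(\beta)<0$ in both cases. Recall that $\Delta$ vanishes on the training set. In case (B), (16) gives $\Delta(o_1)\le-c\,n^{3/2}/m$ with overwhelming probability.

In case (A), (16) shows that the average of $y\Delta(x)$ over the fresh points is at most $-c\,n/m$ with overwhelming probability. Its conditional mean over those points is $\mathbb E_{P_1}[y\Delta(x)]$. The truncation argument of A.8 then gives $\mathbb E_{P_1}[y\Delta(x)]\le-c\,n/(2m)$ with overwhelming probability. Since group 1 has probability $1/2$, Cauchy–Schwarz gives the lower bound on $\|\Delta\|_{L^2(P)}$. ∎
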